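\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\def\A{{\mathbf A}}
\def\D{{\mathbf D}}
\def\E{{\mathbf E}}
\def\H{{\mathbf H}}
\def\I{{\mathbf I}}
\def\J{{\mathbf J}}
\def\R{{\mathbf R}}
\def\T{{\mathbf T}}
\def\V{{\mathbf V}}
\def\Q{{\mathcal Q}}
\def\vb{{\mathbf b}}
\def\vd{{\mathbf d}}
\def\vr{{\mathbf r}}
\def\ph{{\boldsymbol\varphi}}
\def\ps{{\boldsymbol\psi}}
\def\la{{\boldsymbol\lambda}}
\def\Up{{\boldsymbol\Upsilon}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for Iterative Semantic Water-Filling
with Fixed or Convergent Transmit Bases}
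\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semantic MIMO links that share a spectrum can align their latent spaces by
playing a power-allocation game. The main theorem of Di Poce, Merluzzi,
Calvanese Strinati, and Di Lorenzo states that, if an explicit matrix of
channel and semantic parameters is a $P$-matrix, then the pseudo-gradient of
this game is a uniformly $P$-function, there is exactly one Nash equilibrium,
and iterative semantic water-filling converges to it. We give a short,
self-contained proof of all three conclusions, with the same constants, in the
setting of their analysis, where the transmit bases are held fixed. One
finite-difference inequality shows that the oscillation of the iterates must
vanish. No Jacobian, weighted norm, fixed-point theorem, or asynchronous
convergence theorem is needed. Convergence of the powers extends to bases that
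are recomputed during the iteration, provided that the bases converge. A
two-link example shows that, with recomputed bases, the $P$-matrix condition
no longer makes the limit unique.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{semantic} transmitter sends the latent vectors of one neural
model to a receiver that may run another. When several such links operate in
the same band, each has to compensate for this mismatch under interference
from the rest. Di Poce \emph{et al.}~\cite{source} reduce the design of linear
transceivers for this task to a game in which every link divides a power
budget among its modes. Their main result~\cite[Th.~2]{source} is that a
$P$-matrix condition guarantees a unique Nash equilibrium (NE), which the
Iterative Semantic Water-Filling (ISWF) algorithm reaches from any starting
point. This paper proves that result by an elementary argument.

\noindent\textbf{Related works.}
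The proof in~\cite{source}, the only one we know of, differentiates the
eigenvalues of an effective channel, bounds the blocks of the Jacobian of the
pseudo-gradient, and then invokes a general theorem of Scutari \emph{et al.}
on monotone games. Existence of an NE is taken from Rosen~\cite{rosen}. The
general theorem, proved in full in~\cite[Th.~10 and App.~C]{sfpp}, converts
the $P$-property into a weighted block-maximum norm in which the best response
contracts, and applies the asynchronous convergence theorem of~\cite{bt}.
Block contractions also underlie the analysis of classical MIMO
water-filling~\cite{mimo} and of network games~\cite{po}.

Our ingredients have known origins. Inequalities of the form \eqref{eq:key}
and \eqref{eq:br} below, and the derivation of the latter from first-order
optimality, belong to the theory of smooth games in~\cite{sfpp}. The idea of
proving convergence by bounding the asymptotic oscillation of a signal in
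terms of itself is Sontag's small-gain principle~\cite{sontag};
see~\cite{drw} for small-gain arguments on networks. We also use the Hermitian
Hoffman--Wielandt inequality~\cite{hw} and the sign property of $P$-matrices
due to Fiedler and Pt\'ak~\cite{fp}. What we add is a way of combining these
ideas that bypasses both the Jacobian and the contraction machinery.

\noindent\textbf{Contributions.}
\begin{itemize}
\item[\textit{i)}] For arbitrary fixed transmit bases, we bound increments of
the pseudo-gradient directly, with the constants of~\cite{source}. Eigenvalues
may be repeated or may cross.
\item[\textit{ii)}] Under the $P$-matrix condition, we deduce all conclusions
of~\cite[Th.~2]{source} for this game. A single argument gives existence and
convergence for simultaneous, sequential, and totally asynchronous updates,
with or without relaxation.
\item[\textit{iii)}] The analysis in~\cite{source} holds the bases fixed,
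whereas the listing of its Algorithm~1 recomputes them. For recomputed bases,
we show under the same condition that the powers converge whenever the bases
do. We also show by example that the limit need not be unique, so the theorem
is false under that reading.
\end{itemize}

\noindent\textbf{Outline.}
Section~\ref{sec:model} recalls the game. Section~\ref{sec:vi} proves the basic
inequality and Section~\ref{sec:iswf} the main theorem.
Section~\ref{sec:example} treats recomputed bases and is not needed for the
main proof. Section~\ref{sec:end} concludes. The appendices contain standard
proofs of the two matrix facts that we use.

\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of
a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Vector inequalities are
entrywise. A real square matrix is a $P$-matrix when every principal minor is
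positive. The \emph{oscillation} of a bounded sequence $(\mathbf u^t)$ is
\[
\osc(\mathbf u)\triangleq\lim_{k\to\infty}\diam\{\mathbf u^t:t\ge k\}.
\]
It is zero exactly when the sequence converges.

\section{System Model}\label{sec:model}
We start from the reduced model of~\cite[Sec.~IV]{source}, in which the
protection of primary users has been absorbed into the channels, and we drop
the bars and tildes used there. There are $L$ links. Link $l$ has $n_l$ modes
with semantic singular values $\sigma_{l,1}\ge\dots\ge\sigma_{l,n_l}$, and
noise level $N_l$, which stands for $\sigma_{v_l}^2\tr(\boldsymbol\Omega_l)$
in~\cite{source}. With $P\triangleq KP_{\max}$, its strategy is a power vector
in
\[
\Q_l\triangleq\{\ph_l\in\mathbb R^{n_l}:\ph_l\ge\mathbf 0,\
\mathbf 1^T\ph_l\le P\}.
\]
Let $\Q\triangleq\prod_l\Q_l$, and let $\ph_{-l}$ be the profile $\ph\in\Q$
without its $l$-th block. Transmitter $j$ sends its modes along the columns of
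a unitary matrix $\V_j$, its \emph{transmit basis}, and reaches receiver $l$
through the channel $\H_{j,l}$. The interference-plus-noise covariance and the
effective channel of link $l$ are
\begin{align}
\R_l(\ph)&=N_l\I+\sum_{j\ne l}\H_{j,l}\V_j\diag(\ph_j)\V_j^H\H_{j,l}^H,
\label{eq:R}\\
\A_l(\ph)&=\H_{l,l}^H\R_l(\ph)^{-1}\H_{l,l}.\label{eq:A}
\end{align}
The \emph{gains} $\la_l(\ph)=(\lambda_{l,m}(\ph))_m$ are the eigenvalues of
$\A_l(\ph)$ in decreasing order. They depend only on $\ph_{-l}$. In the game
$\mathcal G_{\rm sem}$, player $l$ maximizes
\begin{equation}\label{eq:payoff}
p_l(\ph)=\sum_{m=1}^{n_l}\sigma_{l,m}^2\,
\frac{\varphi_{l,m}\lambda_{l,m}(\ph)}{1+\varphi_{l,m}\lambda_{l,m}(\ph)}
\end{equation}
over $\ph_l\in\Q_l$. Two assumptions are in force.
\begin{itemize}
\item[A1)] \textit{Nondegeneracy:} as in~\cite{source}, $N_l>0$,
$\sigma_{l,n_l}>0$, and $\H_{l,l}$ has full column rank.
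\item[A2)] \textit{Fixed bases:} the unitary matrices $\V_j$ are arbitrary,
but do not vary with the powers.
\end{itemize}
Assumption A2 is implicit in the analysis of~\cite{source}. It makes
\eqref{eq:payoff} a function of the powers alone, and it is used
in~\cite[App.~B]{source}, where \eqref{eq:R} is differentiated with the $\V_j$
held constant. We relax it only in Section~\ref{sec:example}, which shows that
it cannot simply be removed.

\section{Variational Inequality Reformulation}\label{sec:vi}
The pseudo-gradient $\T=(\T_l)_l$ has blocks
$\T_l\triangleq-\nabla_{\ph_l}p_l$, that is,
\begin{equation}\label{eq:T}
[\T_l(\ph)]_m=\sigma_{l,m}^2\,g\bigl(\varphi_{l,m},\lambda_{l,m}(\ph)\bigr),
\end{equation}
where $g(s,\lambda)\triangleq-\lambda/(1+s\lambda)^2$. By A1 the gains are
positive, so $p_l$ is strictly concave in $\ph_l$. Player $l$ therefore has a
unique best response $\vb=B_l(\ph_{-l})$, which satisfies
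\begin{equation}\label{eq:vi}
(\mathbf z-\vb)^T\T_l(\vb,\ph_{-l})\ge0\qquad\forall\,\mathbf z\in\Q_l .
\end{equation}
This response is the semantic water-filling solution of~\cite{source}; its
closed form will not be needed. A pure-strategy NE is a profile with
$\ph_l=B_l(\ph_{-l})$ for all $l$.

The condensed matrix $\Up\in\mathbb R^{L\times L}$ of~\cite[Th.~2]{source} has
diagonal entries $\alpha_l$ and off-diagonal entries $-\beta_{lj}$, where
\begin{equation}\label{eq:ab}
\alpha_l\triangleq2\sigma_{l,n_l}^2\eta_l,\qquad
\beta_{lj}\triangleq\frac{\sigma_{l,1}^2\|\H_{l,l}\|^2\|\H_{j,l}\|^2}{N_l^2},
\end{equation}
and\footnote{The dependence of the gains on $\ph$ is suppressed in the
definition of $\eta_l$ in~\cite{source}. There, $2\sigma_{l,n_l}^2\eta_l$
serves as a lower bound valid on all of $\Q$, which \eqref{eq:eta} makes
explicit. Any smaller positive value of $\eta_l$ works equally well below.}
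\begin{equation}\label{eq:eta}
\eta_l\triangleq\min_{\ph\in\Q}\ \min_m\
\frac{\lambda_{l,m}(\ph)^2}{(1+P\lambda_{l,m}(\ph))^3}>0 .
\end{equation}

\begin{theorem}\label{thm:key}
Assume A1--A2. Let $\ph,\ps\in\Q$, and define $\vd\in\mathbb R^L$ by
$d_j=\|\ph_j-\ps_j\|$. Then, for every $l$,
\begin{equation}\label{eq:key}
(\ph_l-\ps_l)^T\bigl(\T_l(\ph)-\T_l(\ps)\bigr)\ \ge\ d_l\,[\Up\vd]_l .
\end{equation}
\end{theorem}

\begin{proof}
Put $\E=\R_l(\ps)-\R_l(\ph)$. By \eqref{eq:R},
$\|\E\|_F\le\sum_{j\ne l}\|\H_{j,l}\|^2d_j$ and $\|\R_l^{-1}\|\le1/N_l$. By
\eqref{eq:A},
\[
\A_l(\ph)-\A_l(\ps)=\H_{l,l}^H\R_l(\ph)^{-1}\,\E\,\R_l(\ps)^{-1}\H_{l,l}.
\]
The Hoffman--Wielandt inequality (Appendix~\ref{app:hw}) thus gives
\begin{align}
\|\la_l(\ph)-\la_l(\ps)\|&\le\|\A_l(\ph)-\A_l(\ps)\|_F\notag\\
&\le\frac{\|\H_{l,l}\|^2}{N_l^2}\sum_{j\ne l}\|\H_{j,l}\|^2d_j.
\label{eq:gains}
\end{align}
For $0\le s\le P$ and $\lambda\ge0$, the scalar function $g$ satisfies
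\[
\frac{\partial g}{\partial s}\ge\frac{2\lambda^2}{(1+P\lambda)^3},\qquad
\Bigl|\frac{\partial g}{\partial\lambda}\Bigr|
=\frac{|1-s\lambda|}{(1+s\lambda)^3}\le1 .
\]
At the profile $\boldsymbol\chi=(\ps_l,\ph_{-l})$, player $l$ has the same
gains as at $\ph$ and the same powers as at $\ps$. Applying the two scalar
bounds to each coordinate of \eqref{eq:T}, we get
\begin{gather*}
(\ph_l-\ps_l)^T\bigl(\T_l(\ph)-\T_l(\boldsymbol\chi)\bigr)\ge\alpha_ld_l^2,\\
\|\T_l(\boldsymbol\chi)-\T_l(\ps)\|
\le\sigma_{l,1}^2\|\la_l(\ph)-\la_l(\ps)\|.
\end{gather*}
By \eqref{eq:gains}, the last quantity is at most
$\sum_{j\ne l}\beta_{lj}d_j$. The Cauchy--Schwarz inequality now gives
\eqref{eq:key}.
\end{proof}

\begin{remark}
Estimate \eqref{eq:gains} also closes two gaps in the Jacobian argument. First,
the gains need not be differentiable. With two links, two modes, unit noise,
and all channels and bases equal to $\I$, one has
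$\lambda_{1,1}=1/(1+\min\{\varphi_{2,1},\varphi_{2,2}\})$. Second,
\cite{source} bounds each entry of the matrix
$[\partial\lambda_{l,m}/\partial\varphi_{j,n}]_{m,n}$ and then uses the same
number to bound its spectral norm. In general that step costs a factor
$\sqrt{n_ln_j}$, but \eqref{eq:gains} shows that here no factor is needed.
\end{remark}

\section{Iterative Semantic Water-filling}\label{sec:iswf}
\subsection{Distributed Update Schemes}
A \emph{run} of ISWF is a sequence that starts at any $\ph^0\in\Q$ and obeys
\begin{equation}\label{eq:update}
\ph_l^{t+1}=(1-\gamma_l^t)\,\ph_l^t+\gamma_l^t\,\hat\ph_l^t,
\end{equation}
where $\gamma_l^t\in[0,1]$ and $\sum_t\gamma_l^t=\infty$ for each $l$. The
target $\hat\ph_l^t\in\Q_l$ is a best response to possibly outdated powers, up
to an error that vanishes:
\begin{equation}\label{eq:target}
\hat\ph_l^t-B_l\Bigl(\bigl(\ph_j^{\tau_{lj}(t)}\bigr)_{j\ne l}\Bigr)
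\to\mathbf 0,\qquad\tau_{lj}(t)\to\infty .
\end{equation}
The schemes of~\cite{source} have zero error and a common step $\gamma^t$ with
divergent sum. The Jacobi scheme takes $\tau_{lj}(t)=t$. The Gauss--Seidel
scheme takes $\tau_{lj}(t)=t+1$ for $j<l$ and $\tau_{lj}(t)=t$ for $j>l$. The
totally asynchronous schedules of~\cite{bt,sfpp} are obtained with
$\gamma_l^t=1$ at the infinitely many times when player $l$ updates, and
$\gamma_l^t=0$ otherwise.

\subsection{Convergence Analysis}
If $\Up$ is a $P$-matrix, there is $c>0$ such that (Appendix~\ref{app:p})
\begin{equation}\label{eq:P}
\max_l\ d_l[\Up\vd]_l\ge c\|\vd\|^2\qquad\forall\,\vd\in\mathbb R^L .
\end{equation}
In particular,
\begin{equation}\label{eq:zero}
\vd\ge\mathbf 0\ \text{ and }\ \Up\vd\le\mathbf 0
\quad\Longrightarrow\quad\vd=\mathbf 0 .
\end{equation}
We apply \eqref{eq:zero} first to the distances between two equilibria, and
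then to the oscillations of a run.

\begin{theorem}[{\cite[Th.~2]{source}}]\label{thm:main}
Assume A1--A2, and let $\Up$ be a $P$-matrix. Then $\T$ is a uniformly
$P$-function: for some $c>0$ and all $\ph,\ps\in\Q$,
\[
\max_l\ (\ph_l-\ps_l)^T\bigl(\T_l(\ph)-\T_l(\ps)\bigr)\ge c\|\ph-\ps\|^2 .
\]
Moreover, $\mathcal G_{\rm sem}$ has exactly one pure-strategy NE, and every
run of ISWF converges to it.
\end{theorem}

\begin{proof}
The first claim follows from \eqref{eq:key} and \eqref{eq:P}.

\emph{Uniqueness.} Let $\vb=B_l(\ph_{-l})$ and $\vb'=B_l(\ps_{-l})$. Testing
\eqref{eq:vi} for each of them against the other and adding, we find
\[
(\vb-\vb')^T\bigl(\T_l(\vb,\ph_{-l})-\T_l(\vb',\ps_{-l})\bigr)\le0 .
\]
Theorem~\ref{thm:key}, applied to $(\vb,\ph_{-l})$ and $(\vb',\ps_{-l})$, then
yields
\begin{equation}\label{eq:br}
\alpha_l\|B_l(\ph_{-l})-B_l(\ps_{-l})\|
\le\sum_{j\ne l}\beta_{lj}\|\ph_j-\ps_j\| .
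\end{equation}
If $\ph$ and $\ps$ are equilibria, this says that $\Up\vd\le\mathbf 0$ for
$d_j=\|\ph_j-\ps_j\|$. Hence $\ph=\ps$ by \eqref{eq:zero}.

\emph{Convergence and existence.} Take any run, and put $r_l=\osc(\ph_l)$,
which is finite because the run stays in $\Q$. Let $\mathcal C_l^k$ be the
closed convex hull of $\{\hat\ph_l^t:t\ge k\}$. For $t\ge k$, convexity and
\eqref{eq:update} give
\[
\dist(\ph_l^{t+1},\mathcal C_l^k)\le(1-\gamma_l^t)\dist(\ph_l^t,\mathcal C_l^k).
\]
Since $\sum_t\gamma_l^t=\infty$, it follows that, for every $k$,
\begin{equation}\label{eq:hull}
\dist(\ph_l^t,\mathcal C_l^k)\to0\qquad(t\to\infty).
\end{equation}
Thus $r_l\le\diam\mathcal C_l^k$. A set and its closed convex hull have the
same diameter, so letting $k\to\infty$ gives $r_l\le\osc(\hat\ph_l)$. By
\eqref{eq:target} and \eqref{eq:br},
\[
\alpha_lr_l\le\alpha_l\osc(\hat\ph_l)\le\sum_{j\ne l}\beta_{lj}r_j .
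\]
So $\Up\vr\le\mathbf 0$, and $\vr=\mathbf 0$ by \eqref{eq:zero}. The run
therefore converges to some $\ph^\star\in\Q$.

Again by \eqref{eq:target} and \eqref{eq:br},
$\hat\ph_l^t\to B_l(\ph_{-l}^\star)$, so the sets $\mathcal C_l^k$ shrink to
that point. By \eqref{eq:hull} they all contain $\ph_l^\star$. Hence
$\ph_l^\star=B_l(\ph_{-l}^\star)$ for every $l$, and $\ph^\star$ is an NE.
Since the Jacobi scheme provides at least one run, an NE exists.
\end{proof}

\section{Recomputed Bases and a Numerical Example}\label{sec:example}
We now keep A1 and drop A2. Let the bases $\V_j^t$ vary with time, and let
$\hat\ph_l^t$ in \eqref{eq:update} be the best response to the powers and bases
that each rival $j$ had at time $\tau_{lj}(t)$. This covers the listing
of~\cite[Alg.~1]{source}, where every update resets $\V_l$ to an ordered
eigenbasis of the current effective channel $\A_l$.

\begin{corollary}
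Suppose that $\V_j^t\to\V_j$ for every $j$, up to the phases of the columns,
and that the matrix $\Up$ of the game with bases $(\V_j)_j$ is a $P$-matrix.
Then $\ph^t$ converges to the unique NE of that game.
\end{corollary}

\begin{proof}
Column phases do not affect \eqref{eq:R}. The payoff is jointly continuous in
the powers and the bases, and its maximizer over the compact set $\Q_l$ is
unique. So the best response is jointly continuous, and uniformly so because
powers and bases range over compact sets. Using the current bases in place of
their limits thus causes an error that tends to zero. Hence \eqref{eq:target}
holds for the limiting game, and Theorem~\ref{thm:main} applies.
\end{proof}

The limiting bases can depend on the starting point, and so can the limiting
powers.

\begin{proposition}
There is a two-link system satisfying A1 in which $\Up$ is a $P$-matrix for
every choice of bases, while ISWF with recomputed eigenbases has two stationary
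states with different power profiles.
\end{proposition}

\begin{proof}
Take $n_1=n_2=2$, $P=N_1=N_2=1$, $\H_{1,1}=\H_{2,2}=\I$, $\epsilon=10^{-4}$,
and
\begin{gather*}
\H_{2,1}=\diag(\sqrt3,\sqrt5/2),\qquad\H_{1,2}=\sqrt\epsilon\,\I,\\
(\sigma_{1,1},\sigma_{1,2})=(1,1),\qquad(\sigma_{2,1},\sigma_{2,2})=(1,1/2).
\end{gather*}
For all bases and powers, $\I\preceq\R_l\preceq4\I$. The gains thus lie in
$[1/4,1]$, where $\lambda^2/(1+\lambda)^3$ is increasing, and so
$\eta_l\ge4/125$. Then
\[
\alpha_1\alpha_2\ge\frac8{125}\cdot\frac2{125}>3\epsilon=\beta_{12}\beta_{21},
\]
and $\Up$ is a $P$-matrix.

Let $\J$ be the matrix that exchanges the two coordinates, and consider the
following states.
\begin{center}\small
\begin{tabular}{lcc}
\toprule
 & State (a) & State (b)\\
\midrule
$\V_1,\ \V_2$ & $\J,\ \I$ & $\I,\ \J$\\
$\ph_1$ & $(1,0)$ & $(0.7,\,0.3)$\\
$\ph_2$ & $(1,0)$ & $(1,0)$\\
\midrule
$\R_1$ & $\diag(4,1)$ & $\diag(1,9/4)$\\
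$\R_2$ & $\diag(1,1+\epsilon)$ & $\diag(1+0.7\epsilon,\,1+0.3\epsilon)$\\
$\la_1$ & $(1,\,1/4)$ & $(1,\,4/9)$\\
$-\T_1$ & $(1/4,\,1/4)$ & $(100/289,\,100/289)$\\
\bottomrule
\end{tabular}
\end{center}
In both states, $\A_l=\R_l^{-1}$ has distinct eigenvalues and $\V_l$ is its
ordered eigenbasis. Recomputing the bases therefore changes at most their
column phases. Player~1 spends its whole budget and has equal, positive
marginal payoffs on its two modes, so it plays a best response. Player~2 spends
its whole budget on its first mode. This is also a best response, because its
marginal payoffs satisfy
\[
\frac{\lambda_{2,1}}{(1+\lambda_{2,1})^2}\ge\frac{\lambda_{2,1}}4
\ge\frac{\lambda_{2,2}}4=\sigma_{2,2}^2\lambda_{2,2}>0 .
\]
Both states are thus stationary for every schedule and all step sizes, and
their values of $\ph_1$ differ.
\end{proof}

\section{Conclusions}\label{sec:end}
For fixed transmit bases, the convergence theorem for ISWF follows from the
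single inequality \eqref{eq:key}. Under the $P$-matrix condition, it forces
both the distance between two equilibria and the oscillation of any run to be
zero. The same argument gives convergence of the powers when recomputed bases
converge, although the limit then need not be unique. We have not given
conditions under which recomputed bases converge.

\appendices
\section{The Hoffman--Wielandt Inequality}\label{app:hw}
Let $\A,\A'$ be Hermitian positive semidefinite $n\times n$ matrices whose
eigenvalues, in decreasing order, form the vectors $\mathbf a,\mathbf a'$. We
show that $\|\mathbf a-\mathbf a'\|\le\|\A-\A'\|_F$, a special case
of~\cite{hw}. After expanding the squares, the claim reads
$\tr(\A\A')\le\sum_ia_ia_i'$.

Put $\delta_k=a_k-a_{k+1}\ge0$, with $a_{n+1}=0$. Then
$\A=\sum_k\delta_k\boldsymbol\Pi_k$, where $\boldsymbol\Pi_k$ is the orthogonal
projector onto the span of the first $k$ vectors of an ordered orthonormal
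eigenbasis. Write $\A'$ in the same way. Since
$\tr(\boldsymbol\Pi_k\boldsymbol\Pi_m')\le\min\{k,m\}$,
\[
\tr(\A\A')\le\sum_{k,m}\delta_k\delta_m'\min\{k,m\}
=\sum_i\sum_{k,m\ge i}\delta_k\delta_m',
\]
and the last sum equals $\sum_ia_ia_i'$.

\section{The Sign Property of $P$-Matrices}\label{app:p}
We prove \eqref{eq:P}, which goes back to~\cite{fp}. By homogeneity and
compactness of the unit sphere, it suffices to rule out a vector
$\vd\ne\mathbf 0$ with $d_l[\Up\vd]_l\le0$ for all $l$. Let $\mathcal S$ be the
support of such a vector, let $\Up_{\mathcal S}$ be the corresponding principal
submatrix, and put $\D=\diag(-[\Up\vd]_l/d_l)_{l\in\mathcal S}$. The entries of
$\D$ are nonnegative, and $(\Up_{\mathcal S}+\D)\vd_{\mathcal S}=\mathbf 0$.
But, with the empty minor equal to one,
\[
\det(\Up_{\mathcal S}+\D)=\sum_{\mathcal U\subseteq\mathcal S}
\det\Up_{\mathcal U}\prod_{l\in\mathcal S\setminus\mathcal U}D_{ll}
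\ \ge\ \det\Up_{\mathcal S}>0,
\]
which is a contradiction.

\end{document}
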